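# A Pigeonhole Proof of the Cut Size Bound for Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

I consider the problem of predicting the labels of the vertices of a graph, each in one of $k$ classes, from the labels of a random subset. Hanneke (2006) bounded the prediction error of every labeling in terms of its cut size, using Karger's random contraction algorithm to count the labelings with small cuts. I give a simpler, self-contained proof of this theorem, with the same constants, for every $k$ and every multigraph it covers. The algorithm and its analysis are replaced by one observation: in any table of labelings with small cuts, two different columns can be made equal by deleting a small fraction of the rows.

## 1. Introduction

When the objects to be classified are the vertices of a network, a common heuristic is to prefer labelings that cut few edges, as in the mincut algorithm of (Blum & Chawla, 2001). Answering a question of (Joachims, 2003), Theorem 1 of (Hanneke, 2006) justifies this preference with an error bound that holds for all labelings simultaneously. The difficult part of that theorem is an explicit bound on the number of labelings whose cut size is at most $c$.

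Hanneke obtains this count by the random contraction method of (Karger & Stein, 1996; Karger, 1999). One generates a random sequence of contracted multigraphs, follows a fixed labeling through the sequence, and bounds its conditional probability of surviving each step. One then labels the last multigraph at random and inverts the probability of obtaining the fixed labeling.

Small cuts have also been counted by splitting off (Nagamochi et al., 1997), tree packing (Karger, 2000; Chekuri et al., 2020), and uncrossing (Beideman et al., 2022). A further proof for two classes is announced in a talk abstract of (Chen, 2024), which does not describe the method. Much longer arguments give better exponents (Gupta et al., 2022; Cong & Xu, 2026). Each of these results either treats only $k=2$ or has unspecified constants, so none as stated yields Hanneke's theorem. Contraction is the simplest earlier proof of it that I know.

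The proof given here never modifies the graph, and its counting step uses no probability. Write the labelings as the rows of a table with one column per vertex. Among the edges joining unequal columns, some edge is cut by few rows. Deleting those rows lowers the number of distinct columns, and induction on that number gives exactly the required count.

The argument can be viewed as a dual of Karger's: he chooses an edge at random to suit each labeling, while I choose the best edge for a whole family. The degree inequality (3) below and the resulting product come from the contraction analysis. The closest use I know of the dual choice is in (Lee, 2026, Lemmas 16 and 17), where edges are weighted by how many cuts of a family contain them, in order to cover near-minimum cuts by spanning trees. Choosing a pair separated by few sets goes back to (Chazelle & Welzl, 1989), and the deletion step is modeled on the recurrence of (Johnson, 1962) for constant weight codes. Classes of equal columns appear in cut counting as the atoms of a Venn diagram (Gupta et al., 2020). My contribution is the observation that induction on the number of these classes is all the count needs.

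Section 2 describes the setting, and Section 3 defines the cut quantities. Section 4 states and proves the theorem using two lemmas, whose complete proofs are in Appendices A and B. Section 5 compares the proof with the original.

## 2. The Transductive Setting

Let $G=(V,E)$ be an undirected, unweighted graph on $n$ vertices, with parallel edges allowed. Let $\mathcal H$ be the set of all labelings $h:V\to\{1,\dots,k\}$, where $k\ge2$, and fix a target $f\in\mathcal H$. A training set $L\subset V$ of size $n_\ell$, with $0<n_\ell<n$, is drawn uniformly from the $N=\binom n{n_\ell}$ possibilities. All probabilities refer to this draw.

**Definition 1.** The *empirical error* and *prediction error* of $h\in\mathcal H$ are
$$\hat R(h)=\frac{|\{v\in L: h(v)\ne f(v)\}|}{n_\ell},\qquad R(h)=\frac{|\{v\notin L: h(v)\ne f(v)\}|}{n-n_\ell}.$$

## 3. Small Cuts

**Definition 2.** A labeling $h$ *cuts* the edge $\{u,v\}$ if $h(u)\neq h(v)$. Its *cut size* $c(h)$ is the number of edges it cuts.

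**Definition 3.** The *minimum $k$-cut size* $c_k(G)$ is the least number of edges whose deletion leaves at least $k$ components.

I keep the standing assumptions of (Hanneke, 2006): $n\ge k$, and $G$ has fewer than $k$ components. Thus $c_k(G)$ is defined and positive.

## 4. The Cut Bound

The bound is expressed by inverting the hypergeometric distribution function.

**Definition 4.** For $T\in\{0,\dots,n\}$ and $\eta\in(0,1)$, let
$$F_T(x)=\frac1N\sum_{t=0}^{x}\binom Tt\binom{n-T}{n_\ell-t},\qquad R_{max}(\epsilon,\eta)=\max\left\{\frac{T-\epsilon n_\ell}{n-n_\ell}\;\middle|\;F_T(\epsilon n_\ell)\ge\eta\right\}.$$

The only statistical fact needed is the standard bound for a single labeling, as in (Blum & Langford, 2003). Appendix A proves it with the strict inequality used below.

**Lemma 1.** *For each fixed $h\in\mathcal H$ and $\eta\in(0,1)$,*
$$\Pr\{R(h)>R_{max}(\hat R(h),\eta)\}<\eta .$$

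**Definition 5.** For $c\ge0$, put
$$\rho=\frac{c}{c_k(G)},\qquad a=2(k-1)\rho,\qquad s=\max\{\lfloor 2k\rho\rfloor,\,k-1\},$$
$$\mathcal B(c)=\begin{cases}k^{s}\binom na\binom sa^{-1}&\text{if } n\ge\lfloor2k\rho\rfloor,\\ k^n&\text{otherwise,}\end{cases}$$
where $\binom xa=\frac{\Gamma(x+1)}{\Gamma(a+1)\Gamma(x-a+1)}$. For $\delta\in(0,1)$, let $\hat c$ be the least $c\in\{0,\dots,|E|\}$ with $N\delta\le(c+1)\mathcal B(c+1)$, or $|E|$ if there is none.

Every integer $j>s$ satisfies $j>2k\rho\ge a$ and $\binom ja/\binom{j-1}a=j/(j-a)$. So both cases of the definition read
$$\mathcal B(c)=b_1b_2\cdots b_n,\qquad b_j=\begin{cases}k&\text{if } j\le s,\\ j/(j-a)&\text{if } j>s,\end{cases}\tag{1}$$
with every $b_j\ge1$. Equivalently, $b_j=k$ for $j<k$, and $1/b_j=\max\{1/k,\,1-a/j\}$ for $j\ge k$. This last form shows that $\mathcal B$ is nondecreasing in $c$.

**Theorem 1.** (Hanneke, 2006) *For every target $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
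$$R(h)\le R_{max}\!\left(\hat R(h),\ \frac{\delta}{(\hat c+1)\,\mathcal B(c(h))}\right).\tag{2}$$

To count labelings, regard a set $S\subseteq\mathcal H$ as a table. It has a row for each $h\in S$, a column for each $v\in V$, and entries $h(v)$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $S$ be a nonempty set of labelings, each of cut size at most $c$. If its table has $r$ distinct columns, then $|S|\le b_1b_2\cdots b_r$.*

**Proof of Theorem 1.** Write $\eta(c)=\delta/((\hat c+1)\mathcal B(c))$. By Lemma 1, a given $h$ violates (2) with probability less than $\eta(c(h))$.

If $c(h)>\hat c$, then $\hat c<|E|$, so the definition of $\hat c$ gives $\eta(c(h))\le\eta(\hat c+1)\le1/N$. An event of probability less than $1/N$ is empty, so such an $h$ never violates (2).

For each $c\le\hat c$, at most $\mathcal B(c)$ labelings have cut size $c$, by Lemma 2 and (1). The probability of any violation is therefore at most
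$$\sum_{c=0}^{\hat c}\mathcal B(c)\,\eta(c)=\delta.\qquad\square$$

Lemma 2 also holds for nonnegative real edge weights, provided $c_k(G)>0$. In its proof, count edges and their endpoints by weight, and take a weighted average when choosing the edge $\{u,v\}$.

## 5. Discussion and Open Problems

The simplification comes from the statement of Lemma 2. Because it concerns arbitrary families of labelings, it can be applied to a subfamily on the same graph. There is then no need for contracted multigraphs, for transferring labelings and cuts to them, for survival events and their conditional probabilities, or for a final random labeling. The statistical part remains a union bound, as in the original. The case $c(h)>\hat c$, which the original asserts without details, is proved here in full.

The constants leave little room for a cruder count. On a cycle with $n\ge4$ and $k=2$, exactly $n(n-1)+2$ labelings have cut size at most $2$, while $\mathcal B(2)=\frac43n(n-1)$.

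For fixed $k\ge3$ and $\rho\ge1$, however, $\mathcal B(c)$ grows like $n^{2(k-1)\rho}$, while the number of labelings is $O(n^{\lfloor k\rho\rfloor})$ (Cong & Xu, 2026). It would be interesting to reach that exponent by a comparably short argument, with constants small enough to improve (2) on graphs of realistic size.

## A. Proof of Lemma 1

**Proof.** Suppose $h$ makes $T$ mistakes on $V$, and let $X=n_\ell\hat R(h)$ be the number of them in $L$. Then $X$ has distribution function $F_T$, and $R(h)=(T-X)/(n-n_\ell)$. By Definition 4, $R(h)>R_{max}(\hat R(h),\eta)$ forces $F_T(X)<\eta$. The latter event is $X\le x$, where $x\ge-1$ is the largest integer with $F_T(x)<\eta$. Its probability is $F_T(x)<\eta$. $\square$

## B. Proof of Lemma 2

**Proof.** Use induction on $r$. Group the vertices into $r$ classes according to their columns. If $r\le s$, then $|S|\le k^r=b_1\cdots b_r$, since a row is determined by one label per class.

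Now let $r>s$, so that $r\ge k$ and $r>a$. Let $m$ be the number of edges joining different classes. These edges have $2m$ endpoints, and the $k-1$ classes containing the fewest of them contain at most $2m(k-1)/r$ in total. Deleting the corresponding edges separates those $k-1$ classes from each other and from the nonempty remainder of $V$. Hence
$$0<c_k(G)\le\frac{2m(k-1)}r,\qquad\text{and so}\qquad\frac cm\le\frac ar.\tag{3}$$

Each row cuts at most $c$ of the $m$ edges. So one of them, say $\{u,v\}$, is cut by at most a fraction $c/m\le a/r$ of the rows. Delete these rows. At least $(1-a/r)|S|=|S|/b_r>0$ rows remain. Equal columns stay equal, and the columns of $u$ and $v$ have become equal, so at most $r-1$ distinct columns remain. By induction, and since every $b_j\ge1$,
$$|S|/b_r\le b_1\cdots b_{r-1}.\qquad\square$$
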